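\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\wt}{\widetilde}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\s}{\mathbf s}
\newcommand{\TV}{\mathrm{TV}}

\title{Mean-field SDE with a law-dependent fractional noise of Hurst parameter $H<1/2$: uniqueness and its failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
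\maketitle

\begin{abstract}
We study mean-field stochastic differential equations driven by a fractional Brownian motion with any Hurst parameter $H\in(0,1/2)$. The diffusion coefficient depends on time and on the law of the solution. It is bounded, uniformly elliptic, Wasserstein-Lipschitz in the law, and H\"older continuous in time with exponent $\gamma>1-2H$. The drift is Lipschitz in the law, and in the state it is the sum of a Lipschitz and a bounded measurable function. We prove that a strong solution exists on every time interval, and that it is unique among solutions whose Wiener integrand has (weighted, piecewise) H\"older regularity above $1/2-H$. For every $H<1/2$ we also show that uniqueness in law can fail if $\gamma<1-2H$, or if ellipticity is dropped, even for bounded autonomous Lipschitz coefficients.
\end{abstract}

\section{Introduction}
The object of this paper is the mean-field stochastic differential equation (SDE)
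\begin{equation}\label{eq:main}
X_t=X_0+\int_0^t b(s,X_s,\PP_{X_s})\dd s+\int_0^t\sigma(s,\PP_{X_s})\dd B^H_s,\qquad t\in[0,T],
\end{equation}
where $X$ takes values in $\R^d$, $\PP_{X_s}$ is the law of $X_s$, and $B^H$ is a $k$-dimensional fractional Brownian motion with Hurst parameter $H\in(0,1/2)$. We ask whether Lipschitz continuity of the coefficients in a Wasserstein metric is enough to determine the solution.

For the classical Brownian motion the answer is positive, see Sznitman \cite{Sz}. Chaudru de Raynal and Frikha \cite{CF} and Huang and Wang \cite{HW} treated irregular coefficients when the Brownian noise is non-degenerate, and Bergerhausen et al.\ \cite{BNP} gave examples of non-uniqueness with H\"older diffusion coefficients. Buckdahn and Jing \cite{BJ} considered a law-dependent coefficient in front of a fractional noise. For $H>1/2$ they proved existence and uniqueness under Lipschitz conditions, without ellipticity, and they derived a maximum principle for the related control problem.

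Fan et al.\ \cite{FHSY} studied the multidimensional equation, but for $H<1/2$ their diffusion coefficient cannot depend on the law. Galeati et al.\ \cite{GHM} and Galeati and Gerencs\'er \cite{GG} allow small $H$ and singular drifts, with a constant diffusion coefficient. Coefficients depending on both the state and the law were considered by Fan and Zhang \cite{FZ} for $H>1/2$. They were treated with rough paths by Bailleul et al.\ \cite{BCD}, under differentiability assumptions in the measure, and for short times in the preprint \cite{GR}. The canonical rough path lift requires $H>1/4$. To our knowledge, no uniqueness result was available for $H<1/2$ when $\sigma$ is merely Lipschitz in the law.

There are two obstacles. For $H<1/2$, the $L^2$-norm of $\int f\dd B^H$ is a Sobolev norm of $f$ of positive order $1/2-H$. A Lipschitz condition on $\sigma$ gives no control of this norm for the difference of two integrands, so the usual coupling argument does not close. Moreover, the paths are only almost $H$-H\"older continuous. For $H\le1/4$, this regularity for $t\mapsto\PP_{X_t}$ would not even suffice to define the integral in \eqref{eq:main}.

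We show that ellipticity removes both obstacles. Let $\sigma$ be bounded, uniformly elliptic, Lipschitz in the law, and $\gamma$-H\"older in time with $\gamma>1-2H$. Let $b$ be Lipschitz in the law, and Lipschitz plus bounded measurable in the state. Then \eqref{eq:main} has a strong solution on $[0,T]$ for every $H\in(0,1/2)$ (Theorem \ref{thm:main}). It is unique in the class of Definition \ref{def:sol}, which asks of the integrand a weakened form of the usual H\"older condition of order above $1/2-H$. Away from $t=0$, its law is H\"older continuous in total variation of every order below $1-H$.

The first obstacle is a real one. For every $H<1/2$ we construct a bounded, autonomous, Lipschitz but degenerate $\sigma$ for which uniqueness in law fails, with a constant drift (Theorem \ref{thm:deg}). Thus the Lipschitz theory of \cite{Sz,BJ} stops exactly at $H=1/2$. We also give an elliptic counterexample for each $\gamma<1-2H$ (Theorem \ref{thm:ell}), so this exponent is optimal up to the endpoint.

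The main step is Theorem \ref{thm:key}. It says that, on sufficiently regular elliptic integrands, the \emph{marginal law} of the solution is a Lipschitz function of the integrand for the \emph{uniform} norm, although the solution itself is not. We obtain it from an expansion of the marginal law, analogous to the parametrix series, in which the integrand enters only through finite covariance matrices. Estimating Gaussian integrals over simplices by integration by parts and local non-determinism is an idea of Davie \cite{Da} and, for fractional noise, of Ba\~nos et al.\ \cite{BaNP}. Our Girsanov argument follows Nualart and Ouknine \cite{NO}, and the pathwise uniqueness argument for a frozen law follows \cite{CG,Le,GG}.

Section 2 collects the Gaussian estimates. Section 3 deals with the equation in which the law is frozen. The existence and uniqueness theorem is proved in Section 4, and the counterexamples are given in Section 5.

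\section{Preliminaries}
Throughout, $H\in(0,1/2)$, and the positive constants $c,C$ may change from line to line. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\mathcal P_p$ for the laws on $\R^d$ with finite $p$-th moment. The Wasserstein distance is $\W_p$, and $\|\mu-\nu\|_\TV=\sup_{|\ph|\le1}|\int\ph\dd(\mu-\nu)|$.

\subsection{Fractional Brownian motion and Wiener integrals}
Let $W$ be a $k$-dimensional Brownian motion with respect to a filtration $(\F_t)$, and let $B^H_t=\int_0^tK_H(t,r)\dd W_r$ be the usual Volterra representation. We use the following facts from \cite[Section 5.1.3]{Nu} and \cite{BaJo}.

The processes $B^H$ and $W$ generate the same filtration. The kernel $K_H$ is homogeneous of degree $H-1/2$, and $|\partial_tK_H(t,r)|\le C(t-r)^{H-3/2}$. The Wiener integral is an isometry on the space $\HH$ of functions on $[0,T]$ which, extended by zero, have finite norm for
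\begin{equation}\label{eq:gag}
\langle f,g\rangle_\HH=\frac{H(1-2H)}2\iint_{\R^2}(f(u)-f(v))(g(u)-g(v))|u-v|^{2H-2}\dd u\dd v.
\end{equation}
In particular, if $f$ and $g$ are supported in non-overlapping intervals, then
\begin{equation}\label{eq:disj}
\langle f,g\rangle_\HH=-H(1-2H)\iint f(u)g(v)|u-v|^{2H-2}\dd u\dd v.
\end{equation}
Finally, $\int f\dd B^H=\int K_H^*f\dd W$, and the operator $K_H^*$ is inverted by
\begin{equation}\label{eq:inv}
f(s)=\int_s^T\kappa(r,s)(K_H^*f)(r)\dd r,\qquad \kappa(r,s)=c_H(s/r)^{1/2-H}(r-s)^{-1/2-H}.
\end{equation}

Fix $t_0\ge0$, and let $f\in\HH$ be bounded and vanish before $t_0$. Splitting the It\^o integral at $t_0$ gives
\begin{equation}\label{eq:split}
\int f\dd B^H=\int_{t_0}^Tf(u)m_u\dd u+\int f\dd\wt B,
\end{equation}
where $m_u=\int_0^{t_0}\partial_uK_H(u,r)\dd W_r$ and $\int f\dd\wt B:=\int_{t_0}^TK^*_Hf\dd W$. The process $m$ is $\F_{t_0}$-measurable and satisfies $\|m_u\|_p\le C(u-t_0)^{H-1}$. The last integral in \eqref{eq:split} is independent of $\F_{t_0}$.

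In Sections 2.2 and 3 we take $t_0$ as the origin of time and work on $[0,1]$. No constant will depend on $t_0$. With this convention, for scalar noise,
\begin{gather}
\Big|\mathrm{Cov}\Big(\int f\dd\wt B,\int g\dd\wt B\Big)-\langle f,g\rangle_\HH\Big|\le C\int|f(u)|u^{H-1}\dd u\int|g(u)|u^{H-1}\dd u,\label{eq:corr}\\
\mathrm{Var}\Big(\int f\dd\wt B\Big)\ge c\|f\|^2_{L^{1/H}}.\label{eq:hls}
\end{gather}
The first bound follows from \eqref{eq:split}. The second follows from \eqref{eq:inv}, the bound $\kappa(r,s)\le c_H(r-s)^{-1/2-H}$, and the Hardy--Littlewood theorem that fractional integration of order $1/2-H$ maps $L^2$ into $L^{1/H}$.

\subsection{Covariance estimates}
\begin{definition}\label{def:reg}
A function $a$ on $[t_0,t_1]$ is \emph{$\beta$-regular with constant $M$} if $|a|\le M$ and
\[
|a(t)-a(s)|\le M\Big(\frac{t-s}{t-t_0}\Big)^\beta,\qquad t_0\le s<t\le t_1.
\]
For $\beta\in(1/2-H,1]$, we denote by $\A(\beta,M)$ the set of such functions with values in $\R^{d\times k}$ which satisfy $aa^*\ge M^{-1}I$.
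\end{definition}

Every $\beta$-H\"older function is $\beta$-regular. Regularity is preserved, with the same constant, by restriction to a subinterval and by increasing affine changes of time. If $f$ is $\beta$-regular on an interval $I$ with constant $M$, if $\alpha\in\{1,2\}$ and if $\alpha\beta>1-2H$, then
\begin{equation}\label{eq:reg}
\iint_{\R^2}|(f\one_I)(u)-(f\one_I)(v)|^\alpha|u-v|^{2H-2}\dd u\dd v\le CM^\alpha|I|^{2H}.
\end{equation}
Indeed, for $I=[0,r]$ the integral over $I\times I$ is at most $2M^\alpha\int_0^ru^{-\alpha\beta}\int_0^u(u-v)^{\alpha\beta+2H-2}\dd v\dd u$, and the rest is at most $CM^\alpha\int_0^ru^{2H-1}\dd u$. The case $\alpha=2$ shows that $f\one_I\in\HH$ when $\beta>1/2-H$. The case $\alpha=1$ is the source of the exponent $1-2H$.

For $a\in\A(\beta,M)$ put $G_t=\int_0^ta\dd\wt B$. Given $0=s_0<s_1<\dots<s_{n+1}\le1$, let $I_j=[s_{j-1},s_j]$ and $r_j=|I_j|$. Let $\rho$ be the covariance matrix of the vector $\big(r_j^{-H}(G_{s_j}-G_{s_{j-1}})\big)_{1\le j\le n+1}$.

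\begin{lemma}\label{lem:cov}
The following holds with constants independent of $n$ and of the $s_j$.
\begin{itemize}
\item[(i)] $\|G_t-G_s\|_2\le C|t-s|^H$ and $\rho\ge c(n+1)^{2H-1}I$.
\item[(ii)] Let $\beta>1-2H$, and let $\rho'$ correspond to $a'\in\A(\beta,M)$. Then the entries of $\rho-\rho'$ are bounded by $C\|a-a'\|_\infty$.
\item[(iii)] Let $0<h\le r_{n+1}$ and $s_{n+1}+h\le1$. Let $\rho^h$ be obtained by replacing $G_{s_{n+1}}$ with $G_{s_{n+1}+h}$, without changing $r_{n+1}$. Then $\rho^h\ge c(n+1)^{2H-1}I$. If $\theta\in(0,1)$ and $\theta\le\beta+2H$, the entries of $\rho^h-\rho$ are bounded by $C(h/r_{n+1})^\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
For functions supported in intervals $I$ and $J$, the right-hand side of \eqref{eq:corr} is at most $C\|f\|_\infty\|g\|_\infty|I|^H|J|^H$.

(i) The first bound follows from \eqref{eq:reg} with $\alpha=2$. For $x_1,\dots,x_{n+1}\in\R^d$, apply \eqref{eq:hls} to $f=\sum_jr_j^{-H}a^*x_j\one_{I_j}$. By ellipticity and H\"older's inequality,
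\[
x^*\rho x\ge c\Big(\sum_j|x_j|^{1/H}\Big)^{2H}\ge c(n+1)^{2H-1}\sum_j|x_j|^2.
\]
The same argument applies to $\rho^h$, since the last interval only becomes longer.

(ii) It suffices to show that $|\langle f\one_{I_i},g\one_{I_j}\rangle_\HH|\le C\|f\|_\infty r_i^Hr_j^H$ when $f$ is an entry of $a-a'$ and $g$ is an entry of $a$ or $a'$. For $i=j$, use \eqref{eq:gag}, bound the increment of $f\one_{I_i}$ by $2\|f\|_\infty$, and apply \eqref{eq:reg} with $\alpha=1$. For $i\ne j$, formula \eqref{eq:disj} gives the bound $C\|f\|_\infty\min(r_i,r_j)^{2H}$.

(iii) Write $s=s_{n+1}$, $r=r_{n+1}$, $I=I_{n+1}$ and $J=[s,s+h]$. For $j\le n$, the interval $I_j$ is at distance at least $r$ from $J$. By \eqref{eq:disj} and \eqref{eq:corr}, the covariance of the increments of $G$ over $I_j$ and $J$ is therefore at most $Chr^{H-1}r_j^H$. This settles the off-diagonal blocks.

For the last diagonal block we must bound the change of the covariance, from $I$ to $I\cup J$, by $Cr^{2H}(h/r)^\theta$. The correction term in \eqref{eq:corr} contributes at most $Chr^{2H-1}$, so we may use $\langle\cdot,\cdot\rangle_\HH$. Write $a=a(s)+\bar a$, so that $|\bar a(v)|\le M(|v-s|/r)^\beta$ on $I\cup J$. The terms containing only $a(s)$ add up to $a(s)a(s)^*((r+h)^{2H}-r^{2H})$, which is $O(hr^{2H-1})$. On $J$, the function $\bar a$ is $\beta$-regular with constant $M(h/r)^\beta$. Hence the remaining terms on $J\times J$ are at most $Ch^{2H}(h/r)^\beta$. By \eqref{eq:disj}, the remaining terms on $I\times J$ are at most
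\[
C\int_J\int_I|u-v|^{2H-2}\Big(\frac{|u-v|}r\Big)^\beta\dd u\dd v\le Cr^{2H-\theta}\int_J\int_I|u-v|^{\theta-2}\dd u\dd v\le Cr^{2H-\theta}h^\theta,
\]
where we used $|u-v|\le2r$ and $\theta-2H\le\beta$.
\end{proof}

\subsection{Gaussian densities and Wasserstein distances}
\begin{lemma}\label{lem:gauss}
Let $g$ be a Gaussian density on $\R^N$ with covariance $\rho\ge\lambda I$, and let $\iota$ be a multi-index with entries at most $3$. Then, for $1\le q<\infty$, we have $\|\partial^\iota g/g\|_{L^q(g)}\le(C_q\lambda^{-1/2})^{|\iota|}$, with $C_q$ independent of $N$.
\end{lemma}

\begin{proof}
Write a vector with density $g$ as $Y=Y_1+Y_2$, where the summands are independent and $Y_1$ has the $\mathcal N(0,\lambda I)$ density $g_1$. Then $(\partial^\iota g/g)(Y)=\E[(\partial^\iota g_1/g_1)(Y_1)\mid Y]$. Up to the factor $\pm\lambda^{-|\iota|/2}$, the variable $(\partial^\iota g_1/g_1)(Y_1)$ is a product of at most $|\iota|$ Hermite polynomials of degree at most $3$ in independent standard normal variables. Jensen's inequality gives the result.
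\end{proof}

The next inequality is due to Peyre \cite{Pe} for $p=2$ and to Ledoux \cite{Led} in general. We recall its proof.

\begin{lemma}\label{lem:wp}
Let $p>1$, $p'=p/(p-1)$, and let $\nu,\nu'\in\mathcal P_p$ have densities. If $|\int\ph\dd(\nu'-\nu)|\le\ep\|\nabla\ph\|_{L^{p'}(\nu)}$ for all bounded Lipschitz $\ph$, then $\W_p(\nu,\nu')\le p\ep$.
\end{lemma}

\begin{proof}
For a bounded Lipschitz $\psi$, the function $\psi_\lambda(x)=\inf_y\{\psi(y)+|x-y|^p/(p\lambda^{p-1})\}$ is Lipschitz and solves $\partial_\lambda\psi_\lambda=-|\nabla\psi_\lambda|^{p'}/p'$ a.e. Put $\nu_\lambda=\nu'+(1-\lambda)^p(\nu-\nu')\ge(1-\lambda)^p\nu$. By Young's inequality,
\[
\frac{\mathrm d}{\mathrm d\lambda}\int\psi_\lambda\dd\nu_\lambda\le p\ep(1-\lambda)^{p-1}\|\nabla\psi_\lambda\|_{L^{p'}(\nu)}-\frac{(1-\lambda)^p}{p'}\|\nabla\psi_\lambda\|_{L^{p'}(\nu)}^{p'}\le\frac{(p\ep)^p}p.
\]
Integrate over $\lambda\in[0,1]$ and use the Kantorovich duality.
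\end{proof}

\section{SDE with a frozen law}
In this section $a\in\A(\beta,M)$ and $G_t=\int_0^ta\dd\wt B$. We consider
\begin{equation}\label{eq:loc}
Z_t=e_t+\int_0^tF(s,Z_s)\dd s+G_t,\qquad t\in[0,1],
\end{equation}
where $e$ is a bounded Borel function and $F$ is a Borel function with $|F(s,z)|\le L(1+|z|)$. We put $V=e+G$. We denote by $F_N$ the convolution in $z$ of $F\one_{|z|\le N}$ with a standard mollifier of radius $1/N$. Thus $F_N$ has bounded derivatives in $z$, $|F_N(s,z)|\le2L(1+|z|)$, and $F_N\to F$ a.e.

\subsection{Girsanov transformation}
By Lemma \ref{lem:cov}(i) and Fernique's theorem, $G$ has continuous paths and $\bar G=\sup_t|G_t|$ satisfies $\E\exp(c\bar G^2)\le2$. Let $u$ be progressively measurable with $|u_s|\le L'(1+\bar G)$, and set
\[
v_r=\int_0^r\kappa(r,s)\,a^*(aa^*)^{-1}(s)\,u_s\dd s,\qquad \mathcal E(u)=\exp\Big(\int_0^1v\cdot\mathrm dW-\frac12\int_0^1|v_r|^2\dd r\Big),
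\]
where $\kappa$ and $W$ are shifted to the new origin of time. By \eqref{eq:inv} and Fubini's theorem, replacing $W$ with $W+\int_0^\cdot v\dd r$ replaces $G$ with $G+\int_0^\cdot u\dd s$. Since $|v_r|\le CL'(1+\bar G)$, Novikov's condition holds on short subintervals, and $\E\,\mathcal E(u)=1$. For the same reason, for every $q\ge1$,
\begin{equation}\label{eq:mom}
\E\big[\mathcal E(u)^q+\mathcal E(u)^{-q}\big]\le C\quad\text{if $L'$ is small enough, depending on $q$.}
\end{equation}

Under $\mathcal E(F(\cdot,V))\,\PP$, the process $V$ is a weak solution of \eqref{eq:loc}. Conversely, every solution satisfies $\sup|Z|\le C(1+\bar G)$ by Gronwall's inequality, so the change of measure can be reversed with $u=-F(\cdot,Z)$. Hence \eqref{eq:loc} has a weak solution, its law is unique, and
\begin{equation}\label{eq:gir}
\E\ph(Z_t)=\E\big[\ph(V_t)\,\mathcal E(F(\cdot,V))\big].
\end{equation}

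\subsection{An expansion of the marginal law}
Fix $t\in[1/2,1]$ and a bounded Borel function $\ph$. For $\s\in\Delta_n(t)=\{0<s_1<\dots<s_n<t\}$, put $s_0=0$, $s_{n+1}=t$ and $r_j=s_j-s_{j-1}$. For $y\in(\R^d)^{n+1}$, put $z_j=\sum_{i\le j}r_i^Hy_i$. For a Gaussian density $g$ in the variable $y$, define
\[
\Lambda_n(F,g)=(-1)^n\sum_{i_1,\dots,i_n=1}^d\int\ph(z_{n+1})\prod_{j=1}^nF^{i_j}(s_j,z_j)\;\partial_{y_2^{i_1}}\cdots\partial_{y_{n+1}^{i_n}}g(y)\dd y.
\]
Let $g_\s$ be the density of the random vector $y$ determined by $z_j=V_{s_j}$, $1\le j\le n+1$. Its covariance is the matrix $\rho$ of Lemma \ref{lem:cov}.

Two bounds will be used repeatedly. Call $g$ \emph{admissible} if its covariance is at least $c(n+1)^{2H-1}I$ and every $z_j$ has mean and covariance bounded by $C$ under $g$. Here $c$ and $C$ are chosen, using Lemma \ref{lem:cov}, to cover the densities occurring there and the densities $g_\s$ with $\|e\|_\infty\le1$. Admissibility is preserved by linear interpolation of means and covariances.

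Let $g$ be admissible, let $q_1>1$, and let $\iota$ have entries at most $3$ and length at most $n+2$. Then
\begin{equation}\label{eq:A}
\int|\ph(z_{n+1})|\prod_{j=1}^n(1+|z_j|)\,|\partial^\iota g|\dd y\le C^{n+1}(n+1)^{(1-H)n}\,\|\ph(z_{n+1})\|_{L^{q_1}(g)}.
\end{equation}
This is H\"older's inequality. In each fixed $L^q(g)$, the product has norm at most $(C\sqrt n)^n$, and $\partial^\iota g/g$ has norm at most $C^{n+1}(n+1)^{(1/2-H)n}$ by Lemma \ref{lem:gauss}. Here and below, polynomial factors in $n$ are absorbed into $C^{n+1}$.

Next, for $0\le\theta<1-H$ and $1\le i\le n+1$, Dirichlet's formula and Stirling's formula give
\begin{equation}\label{eq:B}
\int_{\Delta_n(t)}r_i^{-\theta}\prod_{j=2}^{n+1}r_j^{-H}\dd\s\le\frac{C^{n+1}}{\Gamma(1+n(1-H)-\theta)}\le C^{n+1}(n+1)^{-(1-H)n}.
\end{equation}
The powers of $n+1$ in \eqref{eq:A} and \eqref{eq:B} cancel.

\begin{lemma}\label{lem:series}
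If $L$ is small enough and $\|e\|_\infty\le1$, then
\begin{equation}\label{eq:series}
\E\ph(Z_t)=\sum_{n\ge0}\int_{\Delta_n(t)}\Lambda_n(F,g_\s)\prod_{j=2}^{n+1}r_j^{-H}\dd\s.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:A} and \eqref{eq:B}, the $n$-th term is bounded by $C(CL)^n\|\ph\|_\infty$. Both sides are therefore finite signed measures in $\ph$, and we may take $\ph\in C_b^\infty$.

Suppose first that $F$ and all its $z$-derivatives are bounded. Let $Z^\lambda=V+A$ be the pathwise solution with drift $\lambda F$, so that $A_u=\lambda\int_0^uF(s,V_s+A_s)\dd s$. For a smooth function $\psi$ of $j$ variables in $\R^d$, the chain rule gives
\begin{align*}
\psi(V_{u_1}+A_u,\dots,V_{u_j}+A_u)={}&\psi(V_{u_1},\dots,V_{u_j})\\
&+\lambda\int_0^uF(s,V_s+A_s)\cdot\sum_{i=1}^j\nabla_i\psi(V_{u_1}+A_s,\dots,V_{u_j}+A_s)\dd s.
\end{align*}
The integrand has the same form as the left-hand side, with one more variable. Starting from $\ph(V_t+A_t)$ and iterating, we obtain the Taylor expansion of $\ph(Z_t^\lambda)$ at $\lambda=0$, with remainders that are uniform in $\omega$.

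Differentiation under a common shift of $z_{j+1},\dots,z_{n+1}$ is the operator $r_{j+1}^{-H}\nabla_{y_{j+1}}$. It does not act on $F(s_1,z_1),\dots,F(s_j,z_j)$. Taking expectations and integrating by parts in $y$, we find that the $n$-th Taylor coefficient of $\E\ph(Z^\lambda_t)$ is the $n$-th term of \eqref{eq:series}. By \eqref{eq:gir}, $\lambda\mapsto\E\ph(Z_t^\lambda)$ is an entire function, because $v$ is bounded. This proves \eqref{eq:series} for such $F$.

In general, apply this to $F_N$. Since $V_s$ has a density for $s>0$, the exponentials $\mathcal E(F_N(\cdot,V))$ converge in probability to $\mathcal E(F(\cdot,V))$. They all have mean one, so they converge in $L^1$. The right-hand side of \eqref{eq:series} converges by dominated convergence.
\end{proof}

We can now prove the key estimate. Put $D(\nu,\nu')=\W_p(\nu,\nu')+\|\nu-\nu'\|_\TV$.

\begin{theorem}\label{thm:key}
Let $p\ge2$, $0<\theta<1-H$ and $\theta\le\beta+2H$. There are $\eta>0$ and $C$, depending only on $H,d,k,p,\beta,M,\theta$, such that the following holds whenever $Z$ solves \eqref{eq:loc} with $e=0$ and $L\le\eta$.
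\begin{itemize}
\item[(a)] $D(\PP_{Z_1},\PP_{Z_{1-h}})\le Ch^\theta$ for $0<h\le1$.
\item[(b)] Let $Z'$ solve \eqref{eq:loc} with data $(a',F',e')$, where $a'\in\A(\beta,M)$ and $F'-F$ is bounded. If $a'=a$ or $\beta>1-2H$, then
\[
D(\PP_{Z_1},\PP_{Z_1'})\le C\big(\|a-a'\|_\infty+\|F-F'\|_\infty+\|e'\|_\infty\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1. Reduction.} Let $\nu=\PP_{Z_1}$, and let $\nu'$ be the other law. Let $\ep$ be $h^\theta$ in case (a), and the sum of the three norms in case (b). Gronwall's inequality gives $D(\nu,\nu')\le C(1+\ep)$, so we may assume that $\ep\le\eta$. For small $\eta$ this implies $h\le1/2$, $\|e'\|_\infty\le1$ and $|F'|\le2\eta(1+|z|)$. Thus Lemma \ref{lem:series} applies to both laws.

Fix $1<q_1<q<p'$. Let $\pi=\mathcal N(0,\Sigma)$ be the law of $G_1$, so that $cI\le\Sigma\le CI$. In Steps 2 and 3 we prove that
\begin{equation}\label{eq:dual}
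\Big|\int\ph\dd(\nu-\nu')\Big|\le C\ep\|\ph\|_{L^q(\pi)}.
\end{equation}
Under every Gaussian density $g$ used there, the mean and the covariance of $z_{n+1}$ are within $C\ep$ of $0$ and $\Sigma$. This follows from Lemma \ref{lem:cov} with $n=0$. For small $\eta$, the density of the law of $z_{n+1}$ with respect to $\pi$ is therefore bounded in $L^{q/(q-q_1)}(\pi)$. Hence the norm in \eqref{eq:A} is at most $C\|\ph\|_{L^q(\pi)}$.

Let $g_0,g_1$ be admissible, with means $\mathrm m_0,\mathrm m_1$ and covariances $\rho_0,\rho_1$. Let $g_\lambda$ be obtained by linear interpolation of these parameters. Then
\[
\partial_\lambda g_\lambda=-(\mathrm m_1-\mathrm m_0)\cdot\nabla g_\lambda+\tfrac12\mathrm{tr}\big((\rho_1-\rho_0)\nabla^2g_\lambda\big).
\]
If all entries of $\mathrm m_1-\mathrm m_0$ and $\rho_1-\rho_0$ are bounded by $\delta$, then \eqref{eq:A} yields
\begin{equation}\label{eq:C}
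|\Lambda_n(F,g_1)-\Lambda_n(F,g_0)|\le\delta\,C^{n+1}\eta^n(n+1)^{(1-H)n}\|\ph\|_{L^q(\pi)}.
\end{equation}

\textbf{Step 2. Case (b).} Let $g'_\s$ correspond to $(a',e')$. By Lemma \ref{lem:cov}(ii), the entries of the covariances of $g_\s$ and $g'_\s$ differ by at most $C\ep$. The mean of $y_i$ under $g'_\s$ is bounded by $2\ep r_i^{-H}$. So \eqref{eq:C} holds for this pair with $\delta=C\ep\sum_ir_i^{-H}$. Since $H<1-H$, we may apply \eqref{eq:B} with $\theta=H$. The resulting change of the $n$-th term of \eqref{eq:series} is at most $\ep C^{n+1}\eta^n\|\ph\|_{L^q(\pi)}$.

Next we replace $F$ with $F'$, one factor at a time. By \eqref{eq:A} and \eqref{eq:B}, this changes the $n$-th term, $n\ge1$, by at most $\ep C^{n+1}\eta^{n-1}\|\ph\|_{L^q(\pi)}$. For small $\eta$ we can sum over $n$, and \eqref{eq:dual} follows.

\textbf{Step 3. Case (a).} We compare \eqref{eq:series} at the times $1$ and $1-h$. Consider first the region $s_n\le1-2h$, which includes the term $n=0$. By a linear change of the variable $y_{n+1}$, the integrand at time $1$ is unchanged if we normalise the last increment with $r_{n+1}=1-h-s_n\ge h$. The two integrands then differ only through the covariances $\rho^h$ and $\rho$ of Lemma \ref{lem:cov}(iii). So \eqref{eq:C} holds with $\delta=C(h/r_{n+1})^\theta$.

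In the region $s_n>1-2h$ we bound the two integrands separately by \eqref{eq:A}. Both have $r_{n+1}\le2h$, so we may insert the factor $(2h/r_{n+1})^\theta\ge1$. In both regions, \eqref{eq:B} now bounds the contribution of order $n$ by $h^\theta C^{n+1}\eta^n\|\ph\|_{L^q(\pi)}$. This proves \eqref{eq:dual}.

\textbf{Step 4. Conclusion.} The bound in total variation is immediate from \eqref{eq:dual}. For a bounded Lipschitz $\ph$, the Gaussian Poincar\'e inequality in $L^q$ \cite{Pi} gives $\|\ph-\int\ph\dd\pi\|_{L^q(\pi)}\le C\|\nabla\ph\|_{L^q(\pi)}$. With $\mathcal E=\mathcal E(F(\cdot,G))$, H\"older's inequality, \eqref{eq:gir} and \eqref{eq:mom} give
\[
\E|\nabla\ph(G_1)|^q\le\big(\E[|\nabla\ph(G_1)|^{p'}\mathcal E]\big)^{q/p'}\big(\E\,\mathcal E^{-q/(p'-q)}\big)^{1-q/p'}\le C\|\nabla\ph\|^q_{L^{p'}(\nu)}.
\]
Applying \eqref{eq:dual} to $\ph-\int\ph\dd\pi$ and then Lemma \ref{lem:wp}, we get $\W_p(\nu,\nu')\le C\ep$.
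\end{proof}

\subsection{Pathwise uniqueness}
\begin{lemma}\label{lem:path}
If $e=0$ and $L$ is small enough, pathwise uniqueness holds for \eqref{eq:loc}.
\end{lemma}

\begin{proof}
Let $f$ be a component of $F_N$, let $\partial$ be a partial derivative in $z$, and let $n$ be even. We claim that, uniformly in $N$,
\begin{equation}\label{eq:davie}
\E\Big(\int_s^t\partial f(u,G_u)\dd u\Big)^n\le C_n(t-s)^{n(1-H)}.
\end{equation}
Expand the power as an integral over $s<s_1<\dots<s_n<t$, and integrate by parts against the density of the normalised increments. We have $\partial_{z_j}=r_j^{-H}\partial_{y_j}-r_{j+1}^{-H}\partial_{y_{j+1}}$, where the last term is absent for $j=n$. By Lemmas \ref{lem:cov}(i) and \ref{lem:gauss}, the integrand is bounded by a sum of terms $C_n\prod_jr_j^{-Hk_j}$ with $k_j\le2$ and $\sum_jk_j=n$. Since $2H<1$ and $r_1\ge s_1-s$, Dirichlet's formula gives \eqref{eq:davie}.

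Let $Z,Z'$ be two solutions driven by the same Brownian motion. Put $Y=Z-Z'$ and $Z^\lambda=Z'+\lambda Y$. For $\lambda\in[0,1]$, we have $Z^\lambda=G+\int_0^\cdot u\dd s$ with $|u|\le CL(1+\bar G)$. So $Z^\lambda$ has the law of $G$ under $\mathcal E(-u)\PP$. By \eqref{eq:mom}, \eqref{eq:davie} and the Cauchy--Schwarz inequality, the processes
\[
A^N_t=\int_0^1\int_0^t\nabla F_N(s,Z^\lambda_s)\dd s\dd\lambda
\]
satisfy $\|A^N_t-A^N_s\|_n\le C_n|t-s|^{1-H}$ for all $n$. Fix $\zeta\in(1/2,1-H)$. By Kolmogorov's criterion, the H\"older seminorms $[A^N]_\zeta$ are bounded in probability.

We have $Y_t=\int_0^t\mathrm dA^N_s\,Y_s+R^N_t$, where $R^N_t=\int_0^t[(F-F_N)(s,Z_s)-(F-F_N)(s,Z'_s)]\dd s$. Since $Z_s$ and $Z'_s$ have densities, $[R^N]_{1/2}\to0$ a.s. On an interval $I=[s,t]$, Young's estimate gives
\[
[Y]_{1/2,I}\le C[A^N]_\zeta|I|^{\zeta-1/2}\big(|Y_s|+[Y]_{1/2,I}\big)+[R^N]_{1/2}.
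\]
Iterating over short intervals, we get $\sup|Y|\le\Psi([A^N]_\zeta)\,[R^N]_{1/2}$ for a deterministic increasing function $\Psi$. Letting $N\to\infty$ gives $Y=0$.
\end{proof}

\section{Mean-field SDE driven by a fractional Brownian motion with $H<1/2$}
Fix $p\in[1,\infty)$. We assume that the Borel functions $b:[0,T]\times\R^d\times\mathcal P_p\to\R^d$ and $\sigma:[0,T]\times\mathcal P_p\to\R^{d\times k}$ satisfy the following conditions, for some $K\ge1$ and all values of their arguments.

\medskip\noindent\textbf{(H1)} $|b(t,0,\delta_0)|\le K$, and
\begin{gather*}
|b(t,x,\mu)-b(t,y,\mu)|\le K(1+|x-y|),\\
|b(t,x,\mu)-b(t,x,\nu)|\le K\big(\W_p(\mu,\nu)+\|\mu-\nu\|_\TV\big).
\end{gather*}

\noindent\textbf{(H2)} $|\sigma(t,\mu)|\le K$ and $\sigma\sigma^*(t,\mu)\ge K^{-1}I$.

\medskip\noindent\textbf{(H3)} There is $\gamma>1-2H$ such that $|\sigma(t,\mu)-\sigma(s,\mu)|\le K|t-s|^\gamma$. For every $\delta>0$ there is $K_\delta$ such that
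\[
|\sigma(t,\mu)-\sigma(t,\nu)|\le K_\delta\W_p(\mu,\nu)+\delta\|\mu-\nu\|_\TV.
\]

\begin{remark}
Conditions (H1) and (H3) hold for all autonomous coefficients that are Lipschitz in the state and $\W_p$-Lipschitz in the law. Condition (H1) also allows the addition of a term $\int\phi(x,y)\mu(\mathrm dy)$ with $\phi$ bounded and Borel. Condition (H3) allows $\sigma(\mu)=S(\int\psi\dd\mu)$ with $S$ Lipschitz and $\psi$ uniformly continuous, because such a $\psi$ is a uniform limit of Lipschitz functions.
\end{remark}

\begin{definition}\label{def:sol}
A \emph{solution} of \eqref{eq:main}, on a filtered probability space as in Section 2.1, is a continuous adapted process $X$ such that:
\begin{itemize}
\item[(i)] $\sup_t\|X_t\|_p<\infty$;
\item[(ii)] for some $\beta>1/2-H$, the function $t\mapsto\sigma(t,\PP_{X_t})$ is $\beta$-regular on each interval of a finite partition of $[0,T]$;
\item[(iii)] equation \eqref{eq:main} holds a.s.
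\end{itemize}
The solution is \emph{strong} if it is adapted to the completed filtration generated by $X_0$ and $B^H$.
\end{definition}

By \eqref{eq:reg}, condition (ii) ensures that the Wiener integral exists. The weight in Definition \ref{def:reg} is needed because the integrand may behave like $\sigma(0,\PP_{X_0})+t^H$ near $t=0$.

\begin{theorem}\label{thm:main}
Let $H\in(0,1/2)$, assume (H1)--(H3), and let $X_0\in L^p(\F_0)$. Then \eqref{eq:main} has a strong solution on $[0,T]$. Pathwise uniqueness and uniqueness in law hold among solutions in the sense of Definition \ref{def:sol}. Moreover, for every $\theta\in(0,1-H)$ there is $C$ such that
\begin{equation}\label{eq:hold}
\W_p(\PP_{X_s},\PP_{X_t})+\|\PP_{X_s}-\PP_{X_t}\|_\TV\le C\Big(\frac{t-s}t\Big)^\theta,\qquad0\le s<t\le T.
\end{equation}
\end{theorem}

For the proof we may assume that $\gamma<1-H$, after enlarging $K$. For $\tau\le1$ we use the distance
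\[
D_\tau(\mu,\nu)=\tau^{-H}\W_p(\mu,\nu)+\|\mu-\nu\|_\TV.
\]
By (H1) and (H3),
\begin{equation}\label{eq:small}
|\sigma(t,\mu)-\sigma(t,\nu)|+\tau^{1-H}|b(t,x,\mu)-b(t,x,\nu)|\le\varpi(\tau)D_\tau(\mu,\nu),
\end{equation}
where $\varpi(\tau)=K\tau^{1-H}+\inf_\delta(\delta+K_\delta\tau^H)$ tends to $0$ as $\tau\to0$.

We first treat a short interval $[t_0,t_1]$. Let $\xi\in L^p(\F_{t_0})$, and let $\mu=(\mu_t)_{t\in[t_0,t_1]}$ be a measurable flow such that
\[
a:=\sigma(\cdot,\mu_\cdot)\in\A(\beta,M),\qquad N:=1+\|\xi\|_p+\sup_t\W_p(\mu_t,\delta_0)<\infty.
\]

\begin{lemma}\label{lem:step}
Let $0<\theta<1-H$ and $\theta\le\beta+2H$. There are $\tau_0\le1$ and $C$, depending only on $H,d,k,p,K,\beta,M,\theta$, with the following properties. If $t_1-t_0\le\tau\le\tau_0$, the equation
\begin{equation}\label{eq:frozen}
X_t=\xi+\int_{t_0}^tb(s,X_s,\mu_s)\dd s+\int_{t_0}^ta(s)\dd B^H_s
\end{equation}
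has a pathwise unique solution, which is a non-anticipating functional of $(\xi,W)$. With $\Phi(\mu)_t=\PP_{X_t}$ and $t_0\le s<t\le t_1$, we have
\begin{gather}
\|X_t-\xi\|_p\le C(\tau N+\tau^H),\label{eq:s1}\\
D_\tau(\Phi(\mu)_s,\Phi(\mu)_t)\le C(1+\tau^{1-H}N)\Big(\frac{t-s}{t-t_0}\Big)^\theta.\label{eq:s2}
\end{gather}
If $\beta>1-2H$ and $\mu'$ is a second such flow, then
\begin{equation}\label{eq:s3}
\sup_tD_\tau(\Phi(\mu)_t,\Phi(\mu')_t)\le C\varpi(\tau)\sup_tD_\tau(\mu_t,\mu'_t).
\end{equation}
\end{lemma}

\begin{proof}
Let $b_1(u,\cdot)$ be the convolution of $b(u,\cdot,\mu_u)$ with a smooth probability density supported in the unit ball. By (H1), $b_1$ is Lipschitz in $x$ and differs from $b(u,\cdot,\mu_u)$ by at most $2K$. With $m$ as in \eqref{eq:split}, let $\bar x$ solve the ordinary equation
\[
\bar x_t=\xi+\int_{t_0}^t\big(b_1(u,\bar x_u)+a(u)m_u\big)\dd u.
\]
It is measurable with respect to $\mathcal G=\sigma(\xi,W_r:r\le t_0)$. Fix $t\in(t_0,t_1]$ and put $l=t-t_0$. By Gronwall's inequality, $\sup_u\|\bar x_u\|_p\le CN$. Hence
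\begin{equation}\label{eq:xbar}
\|\bar x_t-\bar x_s\|_p\le C(t-s)(N+l^{H-1}),\qquad t_0\le s\le t.
\end{equation}

Set $Z_r=l^{-H}(X-\bar x)_{t_0+lr}$ for $r\in[0,1]$. By \eqref{eq:split} and the homogeneity of $K_H$, equation \eqref{eq:frozen} says that, conditionally on $\mathcal G$, the process $Z$ solves \eqref{eq:loc}. The origin of time is $t_0/l$, the integrand is $a(t_0+l\,\cdot)\in\A(\beta,M)$, the function $e$ vanishes, and
\[
F(r,z)=l^{1-H}\big(b(u,\bar x_u+l^Hz,\mu_u)-b_1(u,\bar x_u)\big),\qquad u=t_0+lr.
\]
We have $|F(r,z)|\le3K\tau^{1-H}(1+|z|)$, whatever the value of $\bar x$. So all the results of Section 3 apply for small $\tau_0$. We use Theorem \ref{thm:key} with the exponent $\max(p,2)$.

Take first $t=t_1$. The Girsanov density depends measurably on $\bar x$, so \eqref{eq:frozen} has a weak solution. Lemma \ref{lem:path}, applied conditionally on $\mathcal G$, gives pathwise uniqueness. By the Yamada--Watanabe theorem in the general form of \cite{Ku}, these two properties give a solution that is a non-anticipating functional of $(\xi,W)$.

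For general $t$, estimate \eqref{eq:s1} follows from \eqref{eq:xbar} and $\|Z_1\|_p\le C$. For the other two estimates we use that $\W_p^p$ and the total variation distance are convex under mixtures. It is therefore enough to bound the $L^p(\Omega)$-norm of the distance between the conditional laws.

Let $h=(t-s)/l$ and $w=l^{-H}(\bar x_t-\bar x_s)$. Then $X_s=\bar x_s+l^HZ_{1-h}$ and $X_t=\bar x_s+l^H(Z_1+w)$. Apply Theorem \ref{thm:key}(a), and Theorem \ref{thm:key}(b) with $a'=a$, $F'=F$ and $e'=w\one_{\{1\}}$. The conditional laws of $X_s$ and $X_t$ are at $D_l$-distance at most $C(h^\theta+|w|)$. Since $D_\tau\le D_l$, the bound \eqref{eq:xbar} gives \eqref{eq:s2}.

Finally, let $X'$ correspond to $\mu'$, and put $a'=\sigma(\cdot,\mu'_\cdot)$. Define $Z'$ from $X'$ with the \emph{same} centre $\bar x$. Conditionally on $\mathcal G$, it solves \eqref{eq:loc} with the rescaled integrand $a'$, with $F'$ obtained from $F$ by replacing $\mu_u$ with $\mu'_u$ in $b$, and with
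\[
e'_r=l^{-H}\int_{t_0}^{t_0+lr}(a'-a)(u)\,m_u\dd u.
\]
Thus $\|e'\|_\infty\le\|a-a'\|_\infty\,\Xi$, where $\Xi=l^{-H}\int_{t_0}^t|m_u|\dd u$ satisfies $\|\Xi\|_p\le C$. By Theorem \ref{thm:key}(b) and \eqref{eq:small}, the conditional laws of $X_t$ and $X'_t$ are at $D_l$-distance at most $C(1+\Xi)\varpi(\tau)\sup_uD_\tau(\mu_u,\mu'_u)$. This gives \eqref{eq:s3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1. Existence.} Fix $\theta\in[\gamma,1-H)$. Since $\gamma+2H>1$, Lemma \ref{lem:step} applies with $\beta=\gamma$ and $M=K$. In this step $C$ denotes the constant of that lemma. Take a partition $(t_i)$ of $[0,T]$ with mesh at most $\tau$ and with at most $T/\tau+2$ intervals.

Suppose that $X$ has been constructed up to time $t_i$, and take $\xi=X_{t_i}$. Let $\mathcal M$ be the set of flows on $[t_i,t_{i+1}]$ such that $\mu_{t_i}=\PP_\xi$ and
\[
D_\tau(\mu_s,\mu_t)\le R\Big(\frac{t-s}{t-t_i}\Big)^\theta,\qquad t_i\le s<t\le t_{i+1}.
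\]
It contains the constant flow and is complete for the distance $\sup_tD_\tau$. Suppose that
\begin{equation}\label{eq:choice}
\begin{gathered}
\tau\le\tau_0,\qquad R\tau^H\le1,\qquad K\tau^\gamma+R\varpi(\tau)\le K,\\
C\varpi(\tau)\le\tfrac12,\qquad\tau^{1-H}(1+\|X_0\|_p)\le1.
\end{gathered}
\end{equation}
Then every $\mu\in\mathcal M$ satisfies $\sigma(\cdot,\mu_\cdot)\in\A(\gamma,K)$ and $N\le2(1+\|\xi\|_p)$.

By \eqref{eq:s1}, on the intervals already constructed we have
\[
1+\|X_{t_{j+1}}\|_p\le(1+2C\tau)(1+\|X_{t_j}\|_p)+C\tau^H.
\]
Hence $1+\|\xi\|_p\le C_1(1+\|X_0\|_p+\tau^{H-1})$, where $C_1$ depends only on $C$ and $T$. It follows that $\tau^{1-H}N\le4C_1$.

We now choose $R=C(1+4C_1)$, and then $\tau$ so small that \eqref{eq:choice} holds. These choices do not depend on $i$. By \eqref{eq:s2}, $\Phi$ maps $\mathcal M$ into itself, and by \eqref{eq:s3} it is a contraction. Its fixed point extends $X$ to $[t_i,t_{i+1}]$. By induction we obtain a strong solution on $[0,T]$.

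\textbf{Step 2. Every solution has a piecewise $\gamma$-regular integrand.} Let $X$ be a solution whose integrand is piecewise $\beta$-regular, with $1/2-H<\beta<\gamma$. Refine the partition so that Lemma \ref{lem:step} applies on each interval with the exponent $\beta_1=\min(\gamma,\beta+2H)$ in place of $\theta$. On each interval, the flow $\mu_t=\PP_{X_t}$ satisfies $\Phi(\mu)=\mu$. By \eqref{eq:s2} and (H3), the integrand is piecewise $\beta_1$-regular. After finitely many repetitions we reach the exponent $\gamma$.

\textbf{Step 3. Uniqueness.} Let $X$ and $X'$ be two solutions with the same initial law, possibly on different spaces. By Step 2, there is a common partition on whose intervals both integrands belong to $\A(\gamma,M)$ for some $M$. Refine it so that Lemma \ref{lem:step} applies, with $C\varpi(\tau)<1$.

Suppose that the joint laws of the solution and of $W$ agree up to time $t_i$. Then the two solutions define the same map $\Phi$ on $[t_i,t_{i+1}]$, and both flows of marginal laws are fixed points of it. They coincide by \eqref{eq:s3}. Hence $X$ and $X'$ solve the same equation \eqref{eq:frozen}, and the joint laws agree up to time $t_{i+1}$. If the two solutions have the same initial value and the same noise, the same induction shows that they are equal.

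\textbf{Step 4. Regularity of the law.} By uniqueness, Step 1 gives the same solution for the grids $\tau\mathbb N$ and $\tau/2+\tau\mathbb N$. If $t-s\le\tau/2$, then $s$ and $t$ lie in a common interval $[t_i,t_{i+1}]$ of one of these two partitions, with $t-t_i\ge\min(t,\tau/2)$. The definition of $\mathcal M$ then gives \eqref{eq:hold}. For $t-s>\tau/2$, it follows from the moment bound. Smaller exponents $\theta$ follow from larger ones.
\end{proof}

\section{Non-uniqueness}
In this section $d=k=1$ and $X_0=0$. Both examples use the fact that for $H<1/2$ a small but rapidly oscillating integrand produces a comparatively large noise.

For $\gamma\in(1/2-H,1]$ and $L>1$, let $w(t)=t^{\gamma L}\sin(t^{1-L})$ on $(0,T_0]$, and $w=0$ elsewhere. Here $T_0<\min(1,T)$ is a small zero of $\sin(t^{1-L})$, to be chosen below.

\begin{lemma}\label{lem:chirp}
The function $w$ is $\gamma$-H\"older on $\R$, with a constant independent of $T_0$. If $T_0$ is small, then
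\[
\|w\one_{[0,t]}\|_\HH^2\ge c\,t^{2\gamma L+1-(1-2H)L},\qquad0<t\le T_0,
\]
with $c$ independent of $T_0$.
\end{lemma}

\begin{proof}
For $t/2\le s<t\le T_0$ we have $|w(t)-w(s)|\le Ct^{\gamma L}\min(1,(t-s)t^{-L})\le C(t-s)^\gamma$. For $s<t/2$ we use $|w(t)|+|w(s)|\le2t^{\gamma L}$.

The interval $[t/2,t]$ contains at least $ct^{1-L}$ disjoint periods of the sine, each of length comparable to $t^L$. Each period contains two intervals of comparable length on which $w\ge ct^{\gamma L}$ and $w\le-ct^{\gamma L}$, respectively. Each such pair contributes at least $ct^{2\gamma L+2HL}$ to \eqref{eq:gag}.
\end{proof}

For $r\ge0$ let $\chi(x,r)=\max(-r,\min(x,r))$. This function is $1$-Lipschitz in each variable.

\begin{theorem}\label{thm:deg}
Let $H\in(0,1/2)$ and $T>0$. There is a bounded function $\sigma:\mathcal P_1\to\R$, Lipschitz for $\W_1$, such that the equation
\[
X_t=t+\int_0^t\sigma(\PP_{X_s})\dd B^H_s,\qquad t\in[0,T],
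\]
has two strong solutions with different laws. Thus ellipticity cannot be removed from Theorem \ref{thm:main}.
\end{theorem}

\begin{proof}
Take $\gamma=1$ and $L>1/(1-2H)$. By Lemma \ref{lem:chirp}, $t^{-L}\|w\one_{[0,t]}\|_\HH\to\infty$ as $t\to0$. So for small $T_0$,
\begin{equation}\label{eq:dom}
|w(t)|\le\sqrt{2/\pi}\,\|w\one_{[0,t]}\|_\HH=\E\Big|\int_0^tw\dd B^H\Big|,\qquad t\in[0,T].
\end{equation}
Let $\bar\mu$ denote the mean of $\mu$, and put
\[
\sigma(\mu)=\chi\Big(w(\bar\mu),\int|x-\bar\mu|\,\mu(\mathrm dx)\Big).
\]
This function is bounded and $\W_1$-Lipschitz. It vanishes on Dirac masses, so $X_t=t$ is a solution. For $X'_t=t+\int_0^tw\dd B^H$, inequality \eqref{eq:dom} gives $\sigma(\PP_{X'_t})=w(t)$. So $X'$ is a second solution, and it is not deterministic.
\end{proof}

\begin{theorem}\label{thm:ell}
Let $H\in(0,1/2)$, $T>0$ and $0<\gamma<1-2H$. There is a function $\sigma:[0,T]\times\mathcal P_1\to[1/2,3/2]$, uniformly $\gamma$-H\"older in time and uniformly $\W_1$-Lipschitz in the law, such that the equation
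\[
X_t=\int_0^t\sigma(s,\PP_{X_s})\dd B^H_s,\qquad t\in[0,T],
\]
has two strong solutions with different laws.
\end{theorem}

\begin{proof}
Increasing $\gamma$, we may assume that $1/2-H<\gamma<1-2H$. Take $L>1/(1-2H-\gamma)$. The variance of $X'_t=\int_0^t(1+w)\dd B^H$ is
\[
v(t)=t^{2H}+2\langle\one_{[0,t]},w\one_{[0,t]}\rangle_\HH+\|w\one_{[0,t]}\|_\HH^2.
\]
By \eqref{eq:gag} and \eqref{eq:reg} with $\alpha=1$, applied to the constant function, the middle term is bounded by $Ct^{\gamma L+2H}$. By Lemma \ref{lem:chirp}, the last term divided by $t^{\gamma L}$ tends to infinity as $t\to0$. Also $v(t)\le Ct^{2H}$. So for small $T_0$ we have $|w|\le1/2$ and
\begin{equation}\label{eq:gap}
t^{2H}+t^{\gamma L}\le v(t)\le2,\qquad0\le t\le T_0.
\end{equation}
Define
\[
U(\mu)=\min\Big(2,\frac\pi2\Big(\int|x|\,\mu(\mathrm dx)\Big)^2\Big),\qquad\sigma(t,\mu)=1+\chi\big(w(t),(U(\mu)-t^{2H})^+\big).
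\]
The function $U$ is $\W_1$-Lipschitz, and hence so is $\sigma$.

We check the regularity in time. For $s<t\le T_0$ we have $t^{2H}-s^{2H}\le(t-s)/t$, and therefore
\[
|\sigma(t,\mu)-\sigma(s,\mu)|\le|w(t)-w(s)|+\min\Big(t^{\gamma L},\frac{t-s}t\Big)\le C(t-s)^\gamma.
\]
The last inequality holds because $L(1-\gamma)\ge1$. For $t\ge T_0$ we have $\sigma(t,\cdot)=1$. So $\sigma$ is $\gamma$-H\"older in time.

For a centred Gaussian law of variance $v$ we have $U=\min(2,v)$. Hence $\sigma(t,\PP_{B^H_t})=1$, while \eqref{eq:gap} gives $\sigma(t,\PP_{X'_t})=1+w(t)$. Thus $B^H$ and $X'$ are both solutions, and their variances differ on $(0,T_0]$.
\end{proof}

\begin{remark}
All the solutions above belong to the class of Definition \ref{def:sol}. The endpoint $\gamma=1-2H$ is left open, as is uniqueness among solutions whose integrand is only assumed to belong to $\HH$. Diffusion coefficients depending on the state, including the linear term allowed in \cite{BJ} for $H>1/2$, are not covered.
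\end{remark}

\end{document}
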